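# THE MINIMAX COST OF AN UNKNOWN PRIOR IN ESTIMATING A NEGATIVE BINOMIAL SUCCESS PROBABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider empirical Bayes estimation, under squared error loss, of the success probability of a negative binomial distribution with a fixed and known number $r$ of failures. With $n$ past observations, the minimax regret over all priors on $(0,1)$ is shown to be $(4/\pi^2+o(1))(\log n)/n$, whatever the value of $r$. A monotone estimator attaining this value is constructed. The estimator obtained by antitonic and isotonic regression misses it by a power of $n$, already at the uniform prior. Consequences for selection are also given.

## 1. INTRODUCTION

Suppose that a treatment is tried on successive patients until it has failed $r$ times, and that its probability of success is to be assessed from the number of cures. If similar experiments have been run before, the empirical Bayes approach of Robbins (1956) uses their outcomes in place of the unknown prior distribution. The resulting excess over the Bayes risk is called the regret.

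Liang (1989) selects the best of several negative binomial populations by ranking empirical Bayes estimates of their success probabilities. The Bayes estimator is a ratio $\varphi(x)=h(x+1)/h(x)$. Liang estimates it by two successive regressions, which impose that $h$ decreases and that $\varphi$ increases, and he proves that the selection rule is asymptotically optimal for each prior. However, $h$ is a moment sequence, so these are only two of infinitely many shape restrictions. How well can $\varphi$ be learned when all of them are used and nothing at all is assumed about the prior?

Rates of convergence in discrete exponential families, under conditions on the prior, go back to Lin (1972). The minimax theory is more recent. For the Poisson model, Polyanskiy and Wu (2021) found the orders $(\log n/\log\log n)^2/n$ for compactly supported priors and $(\log n)^3/n$ for subexponential priors. Shen and Wu (2022) treated moment classes, where a bound on the first moment alone does not make the minimax regret vanish. Jana, Polyanskiy, Teh and Wu (2023) attained the light-tailed Poisson rates by an isotonic method. They also wrote down its negative binomial analogue, but their regret theorems concern the Poisson case. Chen and Wu (2026) determined the order for normal means with compactly supported priors. These rates require restrictions on the prior and leave the constant undetermined. We know of no earlier determination of the minimax order for the negative binomial model.

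In this paper, we show that for each fixed $r$ the minimax squared error regret over all priors is
$$\Big(\frac4{\pi^2}+o(1)\Big)\frac{\log n}{n}.$$
The problem is formulated in Section 2, and a monotone estimator is constructed in Section 3. It is designed to establish the constant, and we make no claim about it for moderate $n$. Its regret is bounded in Section 4 by means of potential theory. The matching lower bound is derived in Section 5 from the spectrum of the Hilbert matrix. Section 6 deals with selection and with Liang's estimator.

## 2. FORMULATION OF THE MINIMAX PROBLEM

Fix an integer $r\ge1$. Let $P$ have an unknown distribution $G$ on $(0,1)$. Given $P=p$, let $X$ have probability function
$$f(x|p)=a(x)p^x(1-p)^r,\qquad a(x)=\binom{x+r-1}{r-1},\qquad x=0,1,\ldots.$$
For complex $z$ with $\Re z\ge0$, put
$$h(z)=\int p^z(1-p)^r\,dG(p).\tag{2.1}$$
This function is continuous, is analytic for $\Re z>0$, and satisfies $|h(z)|\le h(\Re z)\le1$. On the real half-line it is log-convex and decreases to zero. The marginal probability function is $f(x)=a(x)h(x)$, and the posterior mean is $\varphi(x)=h(x+1)/h(x)$.

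The past data $X_1,\ldots,X_n$ are independent with probability function $f$ and are independent of $(X,P)$. The regret of an estimator $\varphi_n(x)=\varphi_n(x;X_1,\ldots,X_n)$ is
$$R(G,\varphi_n)=E[\varphi_n(X)-P]^2-E[\varphi(X)-P]^2=\sum_x f(x)E[\varphi_n(x)-\varphi(x)]^2.\tag{2.2}$$
Let $R_n=\inf_{\varphi_n}\sup_G R(G,\varphi_n)$, the supremum being over all priors on $(0,1)$.

**Definition 2.1.** A sequence $\{\varphi_n\}$ is asymptotically minimax if $\sup_G R(G,\varphi_n)/R_n\to1$.

**Remark 2.1.** Monotonicity in $x$ can be imposed at no cost, as shown by van Houwelingen (1977). We recall an argument, part of which is needed later. If $0\le d(c)\le1$ and $t=\int_0^1d(c)\,dc$, then
$$(t-p)^2\le p^2+2\int_0^1(c-p)d(c)\,dc,\tag{2.3}$$
with equality for $d(c)=I\{c<t\}$. Given an estimator $t(x)\in[0,1]$, let $d(x,c)$ be the randomized upper-tail test with the same expectation as $I\{c<t(X)\}$ when $p=c$. The Neyman–Pearson lemma gives
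$$(c-p)E_p[d(X,c)-I\{c<t(X)\}]\le0\quad\text{for all }p.$$
By (2.3), the nondecreasing estimator $\int_0^1d(x,c)\,dc$ has no larger risk than $t(x)$ at any $p$.

From now on, $L=\log n$, and $C$ denotes constants depending at most on $r$. In Sections 3 and 4, $n$ exceeds a threshold depending only on $r$.

## 3. THE PROPOSED EMPIRICAL BAYES ESTIMATOR

We shall fit a pilot prior and correct its posterior mean by filtering the residuals. The cut-off frequency varies with $x$, and its choice determines the constant.

We first describe the filter. Let $W\in\{3/2,5/2,\ldots\}$, $0<\epsilon\le1$, $\epsilon\le\vartheta\le\pi$ and $\sigma=e^{-b}$ with $b\ge0$. Put
$$\omega(z)=e^{-\epsilon z(z-1)/(2W)},\qquad \kappa(j)=\frac{\sin\vartheta j}{\pi j},\qquad\kappa(0)=\frac\vartheta\pi.$$
For a sequence $u$ and an integer $x$, define
$$S_mu=\sum_{|j|<W}\kappa(j-m)\sigma^{m-j}\omega(j)u(x+j),\qquad m=0,1.\tag{3.1}$$
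Here $\omega(j)\le1$ at all integers and $\omega(0)=\omega(1)=1$. For $\vartheta=\pi$, we have simply $S_mu=u(x+m)$. By Parseval's identity, $\sum_j\kappa(j)^2=\vartheta/\pi$ and
$$\sum_j[\sigma\kappa(j-1)-\sigma^2\kappa(j)]^2=V(b,\vartheta):=\frac{\sigma^2}\pi\int_0^\vartheta|e^{it}-\sigma|^2dt.\tag{3.2}$$
In particular, $V(b,\pi)=\sigma^2+\sigma^4\le2$, and
$$V(0,\vartheta)=\frac2\pi(\vartheta-\sin\vartheta),\qquad V(b,\vartheta)=\sigma^3V(0,\vartheta)+\sigma^2(1-\sigma)^2\frac\vartheta\pi.\tag{3.3}$$
We write $Q$ for the square $|\Re z|,|\Im z|\le W$. Sinc kernels were used in empirical Bayes estimation by Zhang (1997). For Gaussian multipliers and their analysis by contour integrals, see Schmeisser and Stenger (2007).

The cut-off comes from a constrained energy problem of the kind studied by Rakhmanov (1996) and Dragnev and Saff (1997). For $\theta:(0,\infty)\to[0,\pi]$, define its potential by
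$$v(z)=\frac1\pi\int_0^\infty g(z,t)\theta(t)\,dt,\qquad g(z,t)=\log\Big|\frac{z+t}{z-t}\Big|.$$

**Definition 3.1.** A barrier is a positive, concave, nondecreasing Lipschitz function $q$ on $[0,\infty)$ with $q'\le0.55$ and $q(\infty)\le2q(0)$.

**Lemma 3.1.** For every barrier $q$ there is a measurable $\theta:(0,\infty)\to[0,\pi]$ with continuous potential $v$ such that

(a) $0\le v(z)\le q(\Re z)$ for $\Re z\ge0$, and $\theta=\pi$ almost everywhere on $\{t:v(t)<q(t)\}$;

(b) $\int_T^\infty t^{-1}\theta(t)\,dt\le Cq(\infty)/T$ for all $T>0$;

(c) on each horizontal half-line in $\Re z\ge0$, $v$ is concave and nondecreasing.

**Proof:** The kernel $g$ is Hilbert–Schmidt on $(0,N)$. Hence $\int\theta(v/2-q)$ has a minimizer $\theta_N$ in the weakly compact set of functions $0\le\theta\le\pi$ supported on $(0,N)$. Almost everywhere on $(0,N)$, we have $\theta_N=\pi$ where $v_N<q$ and $\theta_N=0$ where $v_N>q$. The continuous function $v_N(z)-q(\Re z)$ is therefore subharmonic where it is positive. It is negative on the imaginary axis and near infinity, so it is nowhere positive.

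Since $g(T+iT,t)\ge T/(Ct)$ for $t\ge T$, (b) holds uniformly in $N$. Also,
$$0\le g(z,t)\le4|z|/t\qquad(\Re z\ge0,\ t\ge2|z|),\tag{3.4}$$
and $z\mapsto g(z,\cdot)$ is continuous into $L^1(0,T)$. Thus, along a sequence for which $\theta_N\to\theta$ weak-*, the potentials converge locally uniformly. This gives (a) and (b).

On the whole plane, $v$ is odd in $\Re z$ and even in $\Im z$. Its Laplacian is the measure $-2\theta(t)\,dt$ on the real axis, with $\theta$ extended as an odd function. We use the following maximum principle: a bounded continuous function on $\Re z\ge0$ is nonpositive if it is so on the imaginary axis and is subharmonic wherever it is positive.

Let $s>0$, and first take $w(z)=v(z+s)-v(z)-q(s)$. This is nonpositive on the imaginary axis. If $w(t)>0$ at a real point, then $v(t)<q(t+s)-q(s)\le q(t)$. At almost all such points, $\theta(t)=\pi\ge\theta(t+s)$. Hence $w\le0$.

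Next take $w(z)=v(z+s)+v(z-s)-2v(z)$, which vanishes on the imaginary axis. We have $v(t+s)+v(t-s)\le2q(t)$ for $t>0$. For $t\ge s$ this follows from the concavity of $q$. For $t<s$, the preceding step bounds the left side by $q(2t)\le2q(t)$. So $w(t)>0$ again forces $\theta(t)=\pi$ almost everywhere, and again $w\le0$. This proves concavity. A nonnegative concave function on a half-line is nondecreasing. ∎

The estimator is now constructed in three steps.

*Step 1: the pilot.* Let $\tilde f$ be the empirical probability function of the first $\lceil n/L\rceil$ observations. Choose a prior $G_0$ whose marginal $f_0=ah_0$ satisfies
$$\Big|\sqrt{f_0(x)}-\sqrt{\tilde f(x)}\Big|\le2L/\sqrt n\qquad(0\le x\le L^4).\tag{3.5}$$
If there is none, use the estimator $1$. Let $\hat h(x)$ be the relative frequency of $x$ among the remaining $n'$ observations, divided by $a(x)$.

Put $\Psi=-\log h_0$, a nonnegative concave increasing function, and let
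$$b_x=[\Psi(x+1)-\Psi(x)]/2,\qquad \ell_0=(\log L)^2.$$
Let $x^*$ be the first integer with $h_0(x^*)<e^{\ell_0}/n$. Let $x_0$ be the first integer $x\ge0$ such that $\Psi'(x+)\le1.1$ or $x=x^*$. Note that $x_0\le L+1$. If $x_0<x^*$, then
$$q(t)=\tfrac12\big[L+\min\{\Psi(x_0+t),L\}\big]-\Psi(x_0)\tag{3.6}$$
is a barrier with $q(\infty)=2q(0)=L-\Psi(x_0)$. In that case, take $\theta$ and $v$ from Lemma 3.1.

*Step 2: the main range.* Let $M=\{x:x<x^*,\ x\le L^{1.8}\}$. In this range we use
$$W=\lfloor L^{0.35}\rfloor+\tfrac12,\qquad\epsilon=L^{-0.3}.$$
Call $x\in M$ regular if
$$x_0+L^{1/2}\le x\le x^*-L^{1/2},\qquad\Psi'(x-W)-\Psi'(x+W)\le L^{-1/2}.$$
For regular $x$, let $\vartheta_x$ be the least $\vartheta\in[\epsilon,\pi]$ such that
$$v(x-x_0+z)\ge q(x-x_0)+b_x\Re z-(\vartheta-\epsilon)|\Im z|-\epsilon W/4\quad\text{on }\partial Q.\tag{3.7}$$
If there is no such $\vartheta$, or if $x$ is not regular, let $\vartheta_x=\pi$. With $\sigma=e^{-b_x}$ and $\vartheta=\vartheta_x$, put
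$$\hat\varphi(x)=\sigma^2+\frac{(S_1-\sigma^2S_0)(\hat h-h_0)}{h_0(x)},\qquad x\in M.\tag{3.8}$$

*Step 3: the remaining values.* Suppose that $\ell\ge16$ and $16\ell^{3/2}\le K\le x$. Let $\Lambda=2\ell/K$, let $W$ be the least element of $\mathbb Z+1/2$ with $W\ge K/\sqrt\ell$, and take $\sigma=1$ and $\vartheta=\epsilon=2W\Lambda^2$. Then
$$W\le K/2,\qquad\Lambda\le\epsilon\le16\ell^{3/2}/K\le1,\qquad\epsilon W/2\ge4\ell.\tag{3.9}$$
Let $\bar\varphi(x;K,\ell)$ minimize $|S_1\hat h-cS_0\hat h|$ over $c\in[1-\Lambda,1]$. With $K_0=\lceil L^{1/2}\rceil$, complete the definition as follows.

(i) If $x^*\le x<x^*+K_0$ and $x\le L^{1.8}$, let $\hat\varphi(x)$ minimize $|\hat h(x+1)-c\hat h(x)|$ over $c\in[0,1]$.

(ii) If $x^*+K_0\le x\le L^{1.8}$, let $\hat\varphi(x)=\bar\varphi(x;K_0,2\ell_0)$.

(iii) If $L^{1.8}<x\le n$, let $\hat\varphi(x)=\bar\varphi(x;x,(r+3)L)$.

(iv) If $x>n$, let $\hat\varphi(x)=1$.

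Finally, truncate $\hat\varphi$ to $[0,1]$ and apply Remark 2.1. The resulting monotone estimator is denoted by $\tilde\varphi_n$.

## 4. AN UPPER BOUND FOR THE REGRET

**Theorem 4.1.** For fixed $r$ and all sufficiently large $n$,
$$\sup_G\,nR(G,\tilde\varphi_n)\le\frac4{\pi^2}L+CL^{0.96}.$$

The proof rests on six lemmas. The first three bound the variance in the main range, the next two control the bias, and the last treats Step 3. The first two use a harmonic comparison function, in the spirit of the proof by Pichorides (1972) of sharp conjugate function inequalities.

On the half-strip $b\ge0$, $|\theta|\le\pi$, define
$$U(b,\theta)=2-\frac4{\pi^2}\sum_{\nu=1/2,\,3/2,\ldots}\frac{e^{-\nu b}\cos\nu\theta}{\nu^2(1-\nu^2)}.$$
This function is harmonic, and its derivatives up to order two are bounded and continuous up to the boundary. Clearly $U(b,\pm\pi)=2$. Expanding $2-V(0,|\theta|)$ in the functions $\cos\nu\theta$ shows that $U(0,\theta)=V(0,|\theta|)$. In particular, $U\ge0$.

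**Lemma 4.1.** For $0\le b\le0.55$ and $0\le\theta\le\pi$,
$$V(b,\pi)+8b/\pi^2\le2-2b,\tag{4.1}$$
$$V(b,\theta)+8b/\pi^2\le U(b,\theta)+4b^2/\pi^2.\tag{4.2}$$

**Proof:** By convexity, (4.1) need only be checked at the endpoints. It is an equality at $0$. At $0.55$, its left side is less than $0.444+0.446<0.9$.

The harmonic function $U_{\theta\theta}$ has boundary values $(2/\pi)|\sin\theta|$ and $0$. Hence $U_{bb}=-U_{\theta\theta}\ge-2/\pi$. Put $c=\cos(\theta/2)$. Partial fractions and the identity $\sum_\nu\nu^{-1}\cos\nu\theta=\operatorname{artanh}c$ give
$$U_b(0,\theta)=\frac8{\pi^2}\big[c+(1-c^2)\operatorname{artanh}c\big]\ge\frac8{\pi^2}(2c-c^3),\qquad U_b(0,0)=\frac8{\pi^2}.\tag{4.3}$$
Let $\beta=\sigma(1-\sigma)\le\min(b,1/4)$. By Taylor's formula and (3.3),
$$V(b,\theta)+\frac{8b}{\pi^2}-U(b,\theta)-\frac{b^2}\pi\le\frac{8b}{\pi^2}(1-c)(1-c-c^2)-(1-\sigma^3)V(0,\theta)+\frac{\beta^2\theta}\pi.$$

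If $\theta\le1.8$, then $c>0.62$, so the first term on the right is nonpositive. Also $V(0,\theta)\ge\theta^3/(4\pi)$ and $1-\sigma^3\ge3\beta$. The right side is thus at most
$$\frac\beta\pi\Big(\beta\theta-\frac34\theta^3\Big)\le\frac{4\beta^{5/2}}{9\pi}\le\frac{2b^2}{9\pi}.$$
Since $11/(9\pi)<4/\pi^2$, (4.2) follows.

If $\theta>1.8$, use $1-c\le\theta/\pi$, $1-\sigma^3\ge1.4b$ and $V(0,\theta)\ge2(\theta-1)/\pi$. The right side is at most $(b/\pi)[0.82\theta-2.8(\theta-1)+0.25\theta]\le0$. ∎

**Lemma 4.2.** For $q$ and $\theta$ as in Lemma 3.1,
$$\int_0^\infty V(q'(t),\theta(t))\,dt\le\frac8{\pi^2}q(0).$$

**Proof:** Write $z=s+iy$. The function $\Phi=v_s-iv_y$ is analytic for $y>0$. Differentiating the potential shows that $\Im\Phi$ is the Poisson integral of the odd function $\theta$. Since $v$ is the Poisson integral of its boundary values, $\Re\Phi$ is the Poisson integral of the even, nonnegative, integrable function $v'$. Thus $\Phi$ takes values in the half-strip and has boundary values $v'+i\theta$ almost everywhere.

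Poisson's formula for the bounded harmonic function $U(\Re\Phi,\Im\Phi)$ gives
$$\int_0^\infty\frac{y^2}{t^2+y^2}U(v'(t),\theta(t))\,dt=\frac{\pi y}2U(\Phi(iy),0).$$
Here $\Phi(iy)$ is real and $\pi y\Phi(iy)/2\to v(\infty)$ as $y\to\infty$. By monotone convergence and (4.3),
$$\int_0^\infty U(v',\theta)\,dt=\frac8{\pi^2}v(\infty)\le\frac8{\pi^2}q(\infty).\tag{4.4}$$

Suppose next that $v(t)=q(t)$ for some $t>0$. Let $\alpha+\beta s$ be a supporting line of $q$ at $t$, so that $\alpha\ge q(0)$ and $\beta\ge0$. By the maximum principle in the first quadrant,
$$v(z)\le\alpha\Big(1-\frac2\pi\arg z\Big)+\beta\Re z.$$
Therefore $(2\alpha/\pi)\arctan(y/t)\le v(t)-v(t+iy)\le\pi y$. Letting $y\to0$ gives $t\ge t_1:=2q(0)/\pi^2$. Hence $\theta=\pi$ almost everywhere on $(0,t_1)$.

At almost every $t$, either $\theta(t)=\pi$, or $v(t)=q(t)$ and $v'(t)=q'(t)$. With $b_*=q'(t_1+)$, Lemma 4.1 yields, almost everywhere,
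$$V(q',\theta)+\frac8{\pi^2}q'-U(v',\theta)\le\begin{cases}-2b_*,&t<t_1,\\ 4b_*q'/\pi^2,&t>t_1.\end{cases}$$
The integral of the right side is nonpositive, because $q(\infty)-q(0)\le q(0)$. Integrating and using (4.4) proves the lemma. ∎

**Lemma 4.3.** For every pilot prior $G_0$,
$$\sum_{x\in M}V(b_x,\vartheta_x)\le\frac4{\pi^2}L+CL^{0.96}.$$

**Proof:** For $x\le x_0-2$ we have $b_x>0.55$, and so $V(b_x,\pi)<0.444<8b_x/\pi^2$. Consequently,
$$\sum_{x<x_0}V(b_x,\vartheta_x)\le\frac4{\pi^2}\min\{\Psi(x_0),L\}+2.\tag{4.5}$$
This suffices if $x_0=x^*$, so assume that $x_0<x^*$. The differences $\Psi'(x-W)-\Psi'(x+W)$, $x\ge x_0+L^{1/2}$, have sum at most $2.2W$. Thus at most $CL^{0.85}$ points $x\ge x_0$ of $M$ are not regular, and each contributes at most $2$.

To treat the regular points, we bound the oscillation of $\Phi$. Lemma 3.1(b), (3.4) and $\theta\le\pi$ give $v(t)\le Ct\log(2+L/t)$. Since $v'$ decreases and $v'(t)\le v(t)/t$, we have $v'\in L^2$ and
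$$\Big|\int_0^\infty v'(t)\cos\lambda t\,dt\Big|\le3v(1/\lambda).$$
Up to a constant factor, this cosine transform, restricted to $\lambda>0$, is the Fourier transform of $\Phi$. Hence, for $\Im\zeta\ge0$ and $|\zeta|\le2W$, Plancherel's theorem gives
$$\int_{\mathbb R}|\Phi(t+\zeta)-\Phi(t)|^2dt\le C\int_0^\infty\min(1,W^2\lambda^2)v(1/\lambda)^2d\lambda\le CW\log^2L.$$
Let $\Gamma$ be the boundary of the upper half of $Q$, and put
$$D(t)=\int_\Gamma|\Phi(t+\zeta)-\Phi(t)|\,|d\zeta|.$$
By the inequalities of Minkowski and Chebyshev, the set $\mathcal B=\{t:D(t)>\epsilon W/8\}$ has measure at most $CW\epsilon^{-2}\log^2L\le CL^{0.96}$. Integration along $\Gamma$, together with the symmetry of $v$, gives
$$v(t+z)\ge v(t)+v'(t)\Re z-\theta(t)|\Im z|-D(t),\qquad z\in\partial Q.\tag{4.6}$$

Let $x$ be regular. We claim that $\vartheta_x\le\theta(t)+\epsilon$ for almost every $t\in[x-x_0-1,x-x_0]\setminus\mathcal B$. We may assume that $\theta(t)+\epsilon<\pi$. Then
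$$v(t)=q(t)\ge q(x-x_0)-1,\qquad|v'(t)-b_x|=|q'(t)-b_x|\le L^{-1/2}.$$
Also $v(x-x_0+z)\ge v(t+z)$ by Lemma 3.1(c). Since $\epsilon W\to\infty$, (4.6) implies (3.7) with $\vartheta=\theta(t)+\epsilon$, as claimed.

Now $V$ is Lipschitz in $b$, and $0\le\partial V/\partial\vartheta\le b^2+\vartheta^2$. So for almost every $t\in[x-x_0-1,x-x_0]$,
$$V(b_x,\vartheta_x)\le V(q'(t),\theta(t))+2I_{\mathcal B}(t)+C[\Psi'(x-1)-\Psi'(x+1)]+C\epsilon[q'(t)+\theta(t)+\epsilon^2].$$
Integrate over this interval and sum over regular $x$. The third term telescopes. For the last, use $\int q'\le L$, $\epsilon^3L^{1.8}=L^{0.9}$ and $\int_0^{L^2}\theta\le CL\log L$, which follows from Lemma 3.1(b). By Lemma 4.2, the sum is at most $(4/\pi^2)[L-\Psi(x_0)]+CL^{0.96}$. Adding (4.5) finishes the proof. ∎

**Lemma 4.4.** Let $q$ and $v$ be as in Lemma 3.1, with $q(\infty)\le L$, and let $T=\lceil L^3\rceil$. Let $F$ be continuous on $\Re z\ge0$ and analytic inside. Suppose that $|F|\le1$ and that $|F(j)|\le e^{-q(j)}$ for $j=1,\ldots,T$. Then
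$$|F(z)|\le L^Ce^{-v(z)}\qquad(\Re z>0,\ |z|\le L^2).$$

**Proof:** Let $\bar v\le v$ be the potential of $\theta I_{(0,T)}$. By Lemma 3.1(b) and (3.4), $v-\bar v\le C$ for $|z|\le L^2$.

Put $m(t)=\pi^{-1}\int_0^{\min(t,T)}\theta$, and let $Z$ be the set of integers $j\ge1$ with $\lfloor m(j)\rfloor>\lfloor m(j-1)\rfloor$. Since $0\le m'\le1$, the counting function of $Z$ is within $2$ of $m$. Define
$$B(z)=\prod_{j\in Z}\frac{z-j}{z+j}.$$
Let $B^\circ(z)$ be this product without the factor, if any, for which $|z-j|<1/4$.

For $|z|\le T$, the function $t\mapsto\min\{g(z,t),\log8T\}$ is unimodal, so its variation is at most $2\log8T$. For $t\le T$, the truncation acts only where $|z-t|<1/4$, and it changes $\int g\,dm$ by at most $1$. Integration by parts therefore gives
$$\big|\log|B^\circ(z)|+\bar v(z)\big|\le C\log L.\tag{4.7}$$
The residue $c_j$ of $F/B$ at $j\in Z$ consequently satisfies
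$$|c_j|=2j|F(j)|/|B^\circ(j)|\le L^Ce^{\bar v(j)-q(j)}\le L^C.$$
The function $F/B-\sum_jc_j/(z-j)$ is bounded and analytic in the half-plane. Its modulus is at most $L^C$ on the imaginary axis, where $|B|=1$, and hence everywhere. It follows that $|F(z)|\le L^C|B^\circ(z)|$. Now apply (4.7). ∎

**Lemma 4.5.** Let $u$ be analytic near $x+Q$, and suppose that $|u(x+z)\sigma^{-z}|\le Ae^{(\vartheta-\epsilon)|\Im z|}$ on $\partial Q$. Then
$$|S_mu-u(x+m)|\le CAWe^{-\epsilon W/2},\qquad m=0,1.$$

**Proof:** With $F(z)=\sigma^{-z}\omega(z)u(x+z)$,
$$u(x+m)-S_mu=\frac{\sigma^m}{2\pi}\int_\vartheta^{2\pi-\vartheta}e^{-imt}\sum_{|j|<W}F(j)e^{ijt}\,dt.$$
The inner sum equals $\oint_{\partial Q}F(z)e^{itz}(e^{2\pi iz}-1)^{-1}dz$. For these $t$ and for $z\in\partial Q$,
$$\Big|\frac{e^{itz}}{e^{2\pi iz}-1}\Big|\le2e^{-\vartheta|\Im z|},\qquad|\omega(z)|e^{-\epsilon|\Im z|}\le2e^{-\epsilon W/2}.$$
The contour has length $8W$, and the result follows. ∎

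We shall repeatedly use the elementary bound
$$\operatorname{Var}\sum_jc_j\hat h(x+j)\le\frac1{n'}\sum_jc_j^2\frac{h(x+j)}{a(x+j)}.\tag{4.8}$$

**Lemma 4.6.** If $na(x)h(x-K)\le e^\ell$, then
$$nf(x)E[\bar\varphi(x;K,\ell)-\varphi(x)]^2\le C(\ell^{9/2}K^{-3}+K^2e^{-\ell}).$$
For the estimator in Step 3(i), the corresponding quantity is at most $C$ for every prior.

**Proof:** We may assume that $nf(x)>e^{-\ell}$, so that $h(x-K)\le e^{2\ell}h(x)$. Log-convexity then gives $\varphi(x)\ge1-\Lambda$, and $h(x+j)\le e^{\Lambda|j|}h(x)$ for $|j|\le K$.

Put $\delta_m=S_m\hat h-h(x+m)$. Comparing the minimizer with the admissible value $c=\varphi(x)$ shows that
$$h(x)|\bar\varphi-\varphi(x)|\le2(|\delta_1-\delta_0|+\Lambda|\delta_0|).\tag{4.9}$$
By Lemma 4.5 with $A=h(x-K)$ and by (3.9), $|E\delta_m|\le CKe^{-2\ell}h(x)$. For $|j|<W$ we have $\omega(j)^2e^{\Lambda|j|}\le C$ and $a(x)\le Ca(x+j)$. Thus (3.2) and (4.8) give
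$$\operatorname{Var}(\delta_1-\delta_0)+\Lambda^2\operatorname{Var}\delta_0\le\frac{C\epsilon^3h(x)}{na(x)}.$$
Since $nf(x)\le e^\ell$, the first assertion follows. For the second, (4.9) holds with $\vartheta=\pi$ and $\Lambda=1$. There is then no bias, and (4.8) applies directly. ∎

### Proof of Theorem 4.1

Let $\mathcal A$ be the event that the true prior satisfies (3.5). Apply Chernoff's bound, recalling that the divergence between Bernoulli laws with parameters $p$ and $p'$ is at least $(\sqrt p-\sqrt{p'})^2$. This gives $\Pr(\mathcal A^c)\le2(L^4+1)n^{-4}$. Since $\tilde\varphi_n\in[0,1]$, the event $\mathcal A^c$ may be ignored.

Condition on a first subsample in $\mathcal A$. Truncation and Remark 2.1 do not increase the regret, so it suffices to bound the sum of
$$\rho(x)=nf(x)E[\hat\varphi(x)-\varphi(x)]^2.$$
Put $\Delta=h-h_0$. For integers $x\le L^4$ we have $|\sqrt{h(x)}-\sqrt{h_0(x)}|\le4L/\sqrt n$, whence
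$$|\Delta(x)|\le24L^2\sqrt{\max\{h_0(x),1/n\}/n}.\tag{4.10}$$
Call a quantity negligible if it is uniformly $O(L^{-m})$ for every fixed $m$. For $x<x^*$ with $x\le L^2$, both $\Delta(x)/h_0(x)$ and $\Delta(x+1)/h_0(x)$ are negligible.

*Bias on $M$.* Let $N=\Delta(x+1)-\sigma^2\Delta(x)$, so that $\varphi(x)=\sigma^2+N/h(x)$. By (4.10),
$$nf(x)N^2[1/h(x)-1/h_0(x)]^2\le Ca(x)L^8e^{-\ell_0},$$
which is negligible. If $\vartheta_x=\pi$, there is no other bias in (3.8).

If $\vartheta_x<\pi$, apply Lemma 4.4 to
$$F(z)=\frac{\Delta(x_0+z)}{24L^2h_0(x_0)}.$$
Its hypotheses follow from $|\Delta(x_0+z)|\le3h_0(x_0)$, (3.6) and (4.10). By (3.7), Lemma 4.5 then applies to $\Delta$ with $A=L^Ce^{\epsilon W/4}\sqrt{h_0(x)/n}$. The filtering bias therefore contributes at most $a(x)L^Ce^{-\epsilon W/2}$ to $\rho(x)$. This too is negligible.

*Variance on $M$.* If $x$ is regular and $|j|<W$, then
$$\sigma^{-2j}\,\frac{h(x+j)h(x)}{h_0(x)^2}\,\frac{a(x)}{a(x+j)}=1+O(WL^{-1/2}).$$
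By (3.2) and (4.8), the variance contributes at most $(1+CL^{-0.15})V(b_x,\vartheta_x)$ to $\rho(x)$. If $x$ is not regular, then $\vartheta_x=\pi$, and the contribution is at most
$$\frac n{n'}\,\frac{h(x)[h(x+1)+\sigma^4h(x)]}{h_0(x)^2}.$$
This is bounded by $(1+C/L)V(b_x,\pi)$ plus a negligible term. Lemma 4.3 now yields
$$\sum_{x\in M}\rho(x)\le\frac4{\pi^2}L+CL^{0.96}.$$

*The remaining values.* We apply Lemma 4.6 to ranges (i)–(iii). Range (i) contributes $O(L^{1/2})$. In range (ii), $h(x-K_0)\le h(x^*)\le2e^{\ell_0}/n$ and $a(x)\le L^{2r}$, so the hypothesis of the lemma holds. The contribution is $O(L^{0.3}\ell_0^{9/2})$. In range (iii), the hypothesis follows from $h(0)\le1$ and $a(x)\le(n+1)^{r-1}$. The contribution is at most
$$CL^{9/2}\sum_{x>L^{1.8}}x^{-3}+Cn^{-r}=O(L^{0.9}).$$
Finally, the inequalities of Jensen and Markov give
$$\sum_{x>n}\rho(x)\le nE[(1-P)^2I\{X>n\}]\le n^{-1}E[(1-P)^2X^2]\le r(r+1)/n.$$
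Adding these bounds proves the theorem. ∎

## 5. ASYMPTOTIC MINIMAXITY

**Theorem 5.1.** For every fixed integer $r\ge1$,
$$\lim_{n\to\infty}\frac{nR_n}{\log n}=\frac4{\pi^2},$$
and the monotone estimators $\{\tilde\varphi_n\}$ are asymptotically minimax.

Only the lower bound remains to be proved. As in Polyanskiy and Wu (2021), we perturb a prior in directions supplied by a spectral decomposition.

Let $H=(1/(x+y+1))_{x,y\ge0}$ be the Hilbert matrix, and let $J$ be the symmetric tridiagonal matrix with
$$J_{xx}=2x(x+1)+3/4,\qquad J_{x,x+1}=-(x+1)^2.$$
We use the diagonalization of $H$ due to Rosenblum (1958), in the form given by Kalvoda and Šťovíček (2016, Theorem 3 and Section 4.1). There is a unitary map from $\ell^2$ onto a space $L^2((0,\infty),\mu)$ which sends the unit vectors $e_x$ to real polynomials, turns $J$ into multiplication by $\lambda^2$, and turns $H$ into multiplication by $\pi/\cosh\pi\lambda$.

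Fix $0<\eta<1/4$. Let $\Pi$ be the spectral projection on $\{\lambda\le(1-4\eta)L/\pi\}$, and put
$$u_x=\Pi(e_{x+1}-e_x),\qquad\theta_\xi=2\arcsin\min\Big\{1,\frac{1-4\eta}{2\pi\xi}\Big\}.$$
Note that $u_x(x+1)-u_x(x)=\|u_x\|^2\le2$. We set $u_x(y)=0$ for $y<0$.

**Lemma 5.1.** (a) There is a real function $\gamma_x$ with $\int_0^1|\gamma_x|\le n^{1/2-2\eta}$ such that $\int_0^1p^y\gamma_x(p)\,dp=u_x(y)$ for all $y\ge0$.

(b) If $x/L\to\xi\in(0,\infty)$, then $u_x(x+\cdot)$ converges in $\ell^2(\mathbb Z)$, and $\|u_x\|^2\to V(0,\theta_\xi)$.

**Proof:** On the range of $\Pi$, the operator $H$ has an inverse of norm at most $n^{1-4\eta}/\pi$. Take $w=H^{-1}u_x$ and $\gamma_x(p)=\sum_yw_yp^y$. The moment sequence of $\gamma_x$ is $Hw$, and $\int\gamma_x^2=\langle w,Hw\rangle\le n^{1-4\eta}$. This proves (a).

Recentered at $x$, the entries of $J/L^2$ converge to those of the operator on $\ell^2(\mathbb Z)$ with Fourier multiplier $4\xi^2\sin^2(t/2)$. The matrices are tridiagonal, so all moments of the spectral measure of each finitely supported vector converge. The limiting measures have compact support and no atoms. By the method of moments and polarization,
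$$\langle e_{x+j},\Pi e_{x+m}\rangle\to\kappa(j-m),$$
where $\kappa$ has cut-off $\theta_\xi$. Hence $u_x(x+j)\to\kappa(j-1)-\kappa(j)$, and $\|u_x\|^2\to2\kappa(0)-2\kappa(1)=V(0,\theta_\xi)$. By (3.2), this is the squared norm of the pointwise limit, so the convergence holds in $\ell^2$. ∎

### Proof of Theorem 5.1

Fix $0<\delta<1$. Let $I_n$ be the set of integers in $[\delta L,L/\delta]$, and put $A=L/\sqrt n$ and $p_n=1-1/L$. For $\tau\in[-A,A]^{I_n}$, consider the measure on $(0,1]$ consisting of a unit mass at $1$ and the nonnegative density
$$\sum_{x\in I_n}(A|\gamma_x|+\tau_x\gamma_x).$$
Take its image under $p\mapsto p_np$, multiply by $(1-p)^{-r}$, and normalize. This defines a prior $G_\tau$ on $(0,p_n]$.

Let $s_\tau(y)$ be the $y$th moment of the displayed density. By Lemma 5.1(a), $\partial s_\tau/\partial\tau_x=u_x$, and $0\le s_\tau\le n^{-\eta}$ for large $n$. Moreover,
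$$f_\tau(y)\propto f(y|p_n)[1+s_\tau(y)],\qquad\varphi_\tau(y)=p_n\frac{1+s_\tau(y+1)}{1+s_\tau(y)}.$$
In particular, $f_\tau(y)/f(y|p_n)\to1$ uniformly in $y$ and $\tau$.

Let $x=\lfloor\xi L\rfloor$ with $\delta<\xi<1/\delta$. Uniformly in $\tau$,
$$\partial\varphi_\tau(x)/\partial\tau_x=V(0,\theta_\xi)+o(1).\tag{5.1}$$
The probability $f(x|p_n)$ is of exact order $1/L$, and $\sup_yf(y|p_n)\le C/L$. So the ratios $f(x+j|p_n)/f(x|p_n)$ are bounded, and they tend to $1$ for each $j$. The Fisher information for $\tau_x$ in one observation is the variance of $u_x(X)/[1+s_\tau(X)]$. By Lemma 5.1(b), it is at most
$$f(x|p_n)[V(0,\theta_\xi)+o(1)].\tag{5.2}$$

Give the coordinates of $\tau$ independent densities $A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$. The Fisher information of this density is $\mathcal I_0=\pi^2/A^2=o(n/L)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for a smooth function $\psi$ of a scalar parameter from below by
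$$(E\psi')^2/(nE\mathcal I+\mathcal I_0),$$
where $\mathcal I$ is the information per observation. Our model is smooth with bounded scores, so the inequality applies to $\tau_x$ given the other coordinates. By (5.1) and (5.2), any sequence of estimators satisfies
$$\liminf_n\,nE\{f_\tau(x)[\varphi_n(x)-\varphi_\tau(x)]^2\}\ge V(0,\theta_\xi).$$
Summing over $x$ and using Fatou's lemma, we obtain
$$\liminf_n\frac{nR_n}L\ge\int_\delta^{1/\delta}V(0,\theta_\xi)\,d\xi.$$
By Fubini's theorem,
$$\int_0^\infty V(0,\theta_\xi)\,d\xi=\frac1\pi\int_0^\pi4\sin^2(t/2)\,\frac{1-4\eta}{2\pi\sin(t/2)}\,dt=\frac{4(1-4\eta)}{\pi^2}.$$
Let $\delta\to0$ and $\eta\to0$, and combine the result with Theorem 4.1. ∎

**Remark 5.1.** As $\eta\to0$, the region where $\theta_\xi=\pi$ approaches $\xi\le1/(2\pi)$. Under these priors, each of the counts up to about $(\log n)/(2\pi)$ therefore costs about $2/n$, as it does with the raw frequency ratio. To first order, the shape restrictions help only beyond that point.

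## 6. SELECTION RULES AND THE ISOTONIC ESTIMATOR

As in Liang (1989), let the loss from a selection be the largest success probability minus the selected one.

**Corollary 6.1.** Let $r$ be fixed.

(a) For $k$ independent populations with $n$ past observations each, consider the monotone rule that selects a population with the largest value of $\tilde\varphi_n$, breaking ties at random. Its selection regret is at most $(\sqrt8/\pi+o(1))\sqrt{k(\log n)/n}$, uniformly in $k$ and in the priors.

(b) Suppose that one population is compared with a standard of known success probability $c$, and that the selection regret is integrated over $c\in(0,1)$. The minimax value of this integral over all priors is $R_n/2\sim2(\log n)/(\pi^2n)$.

**Proof:** In (a), the posterior mean lost is at most the sum of the absolute estimation errors for two distinct populations. It is thus at most $(2\sum_i\delta_i^2)^{1/2}$, where $\delta_i$ is the error for population $i$. Apply Jensen's inequality and Theorem 4.1.

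In (b), let $d(x,c)$ be the probability of choosing the population, and put $t(x)=\int_0^1d(x,c)\,dc$. The integrated regret is
$$E\sum_xf(x)\Big[\frac{\varphi(x)^2}2+\int_0^1(c-\varphi(x))d(x,c)\,dc\Big].$$
By (2.3), this is at least $R(G,t)/2$, with equality when $d(x,c)=I\{c<t(x)\}$. ∎

We do not claim that the bound in (a) is sharp.

We now turn to Liang's estimator. Let $h_n(x)$ be the relative frequency of $x$ in the whole sample, divided by $a(x)$, and let $h_n^*$ be its antitonic regression with equal weights. For $x<\max_jX_j$, the estimator $\varphi_n^*$ is the isotonic regression of $h_n^*(x+1)/h_n^*(x)$ with weights $h_n^*(x)$. It is constant thereafter.

**Theorem 6.1.** If $G$ is uniform on $(0,1)$, then for fixed $r$ and all large $n$,
$$R(G,\varphi_n^*)\ge C^{-1}n^{-1+1/(2r+7)}.$$

**Proof:** Here $h(x)\asymp(x+1)^{-r-1}$, $f(x)\asymp(x+1)^{-2}$ and $\varphi(x)=(x+1)/(x+r+2)$. Put $m=\lfloor n^{1/(2r+7)}\rfloor$ and $\delta=L/\sqrt n=o(m^{-r-3})$.

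With probability tending to one, the empirical distribution function is uniformly within $\delta$ of the true one. On this event, all partial sums of $h_n-h$ and of $h_n^*-h$ are at most $\delta$ in absolute value (Liang, 1989, Corollary 4.1 and (3.7)). For $x\le m+1$, the gaps $h(x)-h(x+1)$ are at least $m^{-r-2}/C$. Hence
$$h_n(0)>\cdots>h_n(m+1)>\sup_{y>m+1}h_n(y)>0,$$
and so $h_n^*=h_n$ on $[0,m+1]$.

For $x\le m$, the ratios $h_n^*(x+1)/h_n^*(x)$ are within $C\delta m^{r+1}=o(m^{-2})$ of $\varphi(x)$. By the bound on partial sums, their weighted average over any interval $[m+1,y]$ is at least $\varphi(m+1)-o(m^{-2})$. The increments of $\varphi$ up to $m+1$ are at least $m^{-2}/C$. Thus the isotonic regression also leaves $[0,m]$ unchanged, and
$$\varphi_n^*(x)-\varphi(x)=\frac{h_n(x+1)-\varphi(x)h_n(x)}{h_n(x)},\qquad h_n(x)\le2h(x),\qquad x\le m.$$

The numerator is an average of $n$ independent centered variables, bounded by $1/a(x)$ and with variance at least $\varphi(0)^2h(x)/a(x)$. Since $\min_{x\le m}nf(x)\to\infty$, the Berry–Esseen theorem shows that its square exceeds $h(x)/(Cna(x))$ with probability at least $1/2$. Each $x\le m$ therefore contributes at least $1/(Cn)$ to (2.2). ∎
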